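# Convergence of Nonlinear Lagrangian Paths in Convex Programming: Quasi-Analyticity and Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex program with a nonempty compact solution set, Yang and Huang proved that the minimizers of a nonlinear Lagrangian cluster at solutions. We determine when more is true, for such programs on $R^p$ and Lagrangians $\theta^{-1}(\theta(f)+\sum_j\theta(d_jg_j^+))$, where $\theta$ is $C^1$ and strictly convex and $\theta(0)=\theta'(0)=0$. The sets of minimizers converge for all data in a Denjoy–Carleman class if and only if the class is quasi-analytic. In every other such class, each continuum in a hyperplane is the cluster set of an optimal path. Under Slater's condition and with equal weights, the multiplier estimates converge for all $C^1$ convex data if and only if $\theta$ is a power $t^k$, $1<k<\infty$, up to a slowly varying factor. We also find the exact, successively weaker, conditions for $C^{1,1}$ convex data and for linear data. The last condition also characterizes the strictly convex, essentially smooth penalties of Auslender–Cominetti–Haddou type whose primal paths converge on all strictly feasible linear programs with nonempty compact solution sets.

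**Key words.** nonlinear Lagrangian, optimal path, Lagrange multiplier, quasi-analytic class, regular variation

**AMS subject classifications.** 90C25, 90C31, 26A12, 26E10

## 1. Introduction

A nonlinear Lagrangian combines the objective $f$ and the weighted constraints $d_jg_j$ through an increasing function. The standard examples are
$$L^k=\Big(f^k+\sum_j(d_jg_j^+)^k\Big)^{1/k},\qquad L^\infty=\max\{f,d_1g_1,\dots,d_qg_q\}.$$
Yang and Huang [18, Theorem 4.2 and Corollary 4.4] showed that the minimizers stay bounded and cluster at solutions as $d\to+\infty$. In [18, section 5] they obtained multipliers from $L^k$ by passing to subsequences, under a linear independence assumption. We ask how far these subsequential statements can be improved for convex programs.

For related methods, convergence of the whole path is known under sufficient conditions. Auslender, Cominetti, and Haddou [1] proved it for linear programs under an asymptotic hypothesis on the penalty, and they also studied the dual path. The exponential penalty was treated in [9], quasi-analytic convex data in [8], and tubular data in [7]. In the other direction, Gilbert, Gonzaga, and Karas [11] and Bolte and Pauwels [6] constructed smooth convex programs in low dimension with oscillating central paths. Our conditions are both necessary and sufficient.

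Our first result concerns the minimizers. We show that every bounded map with closed graph and nonempty convex values is the solution map of a jointly convex function, which can be taken in any class that is not quasi-analytic. Komiya [14] represented such maps by continuous functions that are quasi-concave in the decision variable. Boldrin and Montrucchio [5] obtained joint concavity for smooth single-valued maps, and a single convex set was treated in [2]. Our representation yields every possible cluster set of a single-valued optimal path, using one linear constraint. It also shows that quasi-analyticity is the exact threshold for convergence.

Our main result concerns the multipliers, with linear independence replaced by Slater's condition. We replace $t^k$ by a general function $\theta$. Since the weights sit inside $\theta$, the multiplier estimates depend on the behavior of $\theta$ at arbitrarily small scales. They converge on all $C^1$ convex programs exactly when $\theta$ is a power $t^k$, $1<k<\infty$, up to a slowly varying factor. Linear programs admit two further families of functions. Programs with $C^{1,1}$ data, the smoothness assumed in [18], admit the first family and an explicitly described part of the second. The same method gives a necessary and sufficient condition for the primal paths of [1] on linear programs. We know of no earlier necessary condition on the penalty function in either setting.

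Section 2 contains definitions and a fact about monotone functions, whose proof is deferred to the appendix. Section 3 treats minimizers, section 4 multipliers, and section 5 the penalties of [1].

## 2. Nonlinear Lagrangians and regular variation

We consider the problem (P):
$$\min\ f(x)\quad\text{s.t.}\quad x\in R^p,\quad g_j(x)\le0,\ j=1,\dots,q.$$
Its optimal value is $M_P$ and its solution set is $S$. In sections 2–4 we assume the following.

(H) The functions $f,g_j$ are convex and $C^1$, $\inf f>0$, and $S$ is nonempty and compact.

Write $g=(g_1,\dots,g_q)$, $t^+=\max\{t,0\}$, and $e=(1,\dots,1)$. The notation $d\to+\infty$ refers to every component of $d$.

**Definition 2.1.** A *generator* is a strictly convex $C^1$ function $\theta:R_+\to R_+$ with $\theta(0)=\theta'(0)=0$. Its nonlinear Lagrangian is
$$L^\theta(x,d)=\theta^{-1}\Big(\theta(f(x))+\sum_{j=1}^q\theta(d_jg_j^+(x))\Big).$$

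The choice $\theta(t)=t^k$ gives $L^k$ for $1<k<\infty$. Both $L^\theta$ and $L^\infty$ have properties (A) and (B) of [18]. Let $S_d$ be the set of minimizers of the Lagrangian under consideration.

**Theorem 2.2** (see [18, Lemma 4.3 and Corollary 4.4]). *The sets $S_d$, $d\ge e$, are nonempty and compact, and they lie in the compact set $\{x:\max\{f(x),g_1(x),\dots,g_q(x)\}\le M_P\}$. Moreover, $\max_{x\in S_d}\operatorname{dist}(x,S)\to0$ as $d\to+\infty$.*

**Lemma 2.3.** *For $L^\theta$, the vector $(f,g^+)$ is constant on $S_d$, and its value is continuous in $d\ge e$.*

*Proof.* If two minimizers gave different vectors, their midpoint would be strictly better, because $\theta$ is increasing and strictly convex. Continuity follows because $d\mapsto S_d$ has a closed graph and a bounded range. ∎

**Definition 2.4.** A *gauge* is a continuous, strictly increasing function $U$ on some interval $[0,\epsilon_0)$ with $U(0)=0$. We distinguish three types, all limits being taken as $\epsilon\downarrow0$.

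- *Type I:* for some $\rho\in(0,\infty)$, $U(t\epsilon)/U(\epsilon)\to t^\rho$ for all $t>0$.
- *Type II:* for some function $a>0$, $(U(t\epsilon)-U(\epsilon))/a(\epsilon)\to\log t$ for all $t>0$.
- *Type III:* $U(t\epsilon)/U(\epsilon)\to0$ for all $t\in(0,1)$.

These are regular variation, de Haan's class $\Pi$, and rapid variation. For type II, both $U$ and $a$ are slowly varying, that is, $U(t\epsilon)/U(\epsilon)\to1$ and $a(t\epsilon)/a(\epsilon)\to1$. Also $\epsilon/a(\epsilon)\to0$. See [4, Chapters 1 and 3]. By monotonicity, the limits in the definition persist when $t$ is replaced by a sequence tending to $t$.

**Proposition 2.5.** *Suppose that a gauge $U$ has none of the three types. Then there are $\alpha\in(0,1)$, a nonempty open set $Z\subset(0,\infty)^3$, and sequences $\epsilon_n^+\to0$ and $\epsilon_n^-\to0$ with the following property. If*
$$h=(\alpha-1,\,1,\,-\alpha),\qquad D_\epsilon(z)=\sum_{j=1}^3h_jU(\epsilon z_j),$$
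*then $D_{\epsilon_n^+}>0$ and $D_{\epsilon_n^-}<0$ on $Z$ for every $n$.*

## 3. The path of optimal solutions

Let $N=(N_n)_{n\ge0}$ be a nondecreasing, logarithmically convex sequence with $N_0=1$. The *Denjoy–Carleman class* $C\{N\}$ consists of the $C^\infty$ functions $F$ such that, on each compact set and for some $A,B$,
$$|\partial_v^nF|\le AB^n\,n!\,N_n\qquad\forall n\ge0,\ \|v\|\le1.$$
The class is *quasi-analytic* if $\sum_nN_{n-1}/(nN_n)=\infty$. In that case a member that is constant on a nondegenerate segment is constant on the line through it, by the Denjoy–Carleman theorem [13, section 1.3]. The real analytic class is quasi-analytic, and the Gevrey classes of order greater than one are not.

**Proposition 3.1.** *Suppose that $C\{N\}$ is not quasi-analytic. Let $\Gamma:R^q\rightrightarrows R^m$ have a closed graph, a bounded range, and nonempty convex values. Then there is $\Phi\ge0$ in $C\{N\}$ such that $\Phi(x,u)=0$ exactly when $x\in\Gamma(u)$, and $\Phi(x,u)+\|u\|^2$ is jointly convex.*

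*Proof.* Choose a summable positive sequence whose ratio to $N_{n-1}/(nN_n)$ tends to infinity. Take the infinite convolution of normalized indicator functions of intervals with these lengths [13, Theorem 1.3.5]. Translate its support to start at $0$, and integrate twice. This gives a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi>0$ on $(0,\infty)$, and $0\le\psi'\le1$. For every $\eta\in(0,1]$ it satisfies
$$|\psi^{(n)}|\le A_\eta\eta^n\,n!\,N_n\qquad\forall n\ge1.$$

Let $x_0\notin\Gamma(u_0)$. Choose $b,\beta$ with $b^\top x<\beta<b^\top x_0$ for $x\in\Gamma(u_0)$. The first inequality persists on $\Gamma(u)$ for $u$ near $u_0$. Since the range of $\Gamma$ is bounded, for large $K$ the polynomial
$$Q(x,u)=b^\top x-\beta-K\|u-u_0\|^2$$
is nonpositive on the graph and positive at $(x_0,u_0)$. Select countably many such polynomials $Q_i$, with constants $K_i$, so that the sets $\{Q_i>0\}$ cover the complement of the graph.

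Write $Q_i(z+sv)=Q_i(z)+c_1s+c_2s^2$. For $\|z\|\le i$ and $\|v\|\le1$ we have $|c_1|,|c_2|\le C_i$ with some $C_i\ge1$. Hence, for $n\ge1$,
$$|\partial_v^n(\psi\circ Q_i)|=\Big|\sum_{l\le n/2}\frac{n!}{l!\,(n-2l)!}\,\psi^{(n-l)}(Q_i)\,c_1^{n-2l}c_2^{\,l}\Big|\le A_\eta(2C_i\sqrt\eta)^n\,n!\,N_n.$$
Take $\eta=(2C_i)^{-2}$. We can then choose $\delta_i>0$ such that $\sum_i\delta_iK_i\le1$ and
$$\delta_i|\partial_v^n(\psi\circ Q_i)(z)|\le2^{-i}\,n!\,N_n\qquad\forall n\ge0,\ \|z\|\le i,\ \|v\|\le1.$$
The function $\Phi=\sum_i\delta_i\,\psi\circ Q_i$ belongs to $C\{N\}$ and has the required zero set. If $P$ is the projection onto the $u$-coordinates, then
$$\nabla^2(\psi\circ Q_i)=\psi''(Q_i)\nabla Q_i\nabla Q_i^\top-2K_i\psi'(Q_i)P\succeq-2K_iP.$$
Thus $\Phi+\|u\|^2$ is convex. ∎

**Theorem 3.2.** *Suppose that $C\{N\}$ is not quasi-analytic, and let $p\ge2$. Let $C\subset R^{p-1}$ be compact and convex. Let $\gamma:(0,1]\to R^{p-1}$ be bounded and continuous, with all its cluster points at $0$ in $C$. Then there is $f\in C\{N\}$ such that the problem*
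$$\min\ f(x,t)\quad\text{s.t.}\quad t\le0$$
*satisfies* (H) *and has the following properties.*

(i) *$S=C\times\{0\}$.*

(ii) *For $L^\infty$ and for every $L^\theta$, we have $S_d=\{(\gamma(t_d),t_d)\}$ for $d>1$, where $t_d\in(0,1)$ is continuous in $d$ and tends to $0$.*

*In particular, for every nonempty compact connected $\Omega\subset C$, the set $\Omega\times\{0\}$ is the cluster set of such a path.*

*Proof.* Put $\Gamma(t)=C$ for $t\le0$ and $\Gamma(t)=\{\gamma(\min\{t,1\})\}$ for $t>0$. Take $\Phi$ from Proposition 3.1, and set
$$f(x,t)=\Phi(x,t)+f_0(t),\qquad f_0(t)=1+(t-1)^2.$$
Then (H) and (i) hold.

The function $\theta(f_0(t))+\theta(dt^+)$ is strictly convex. Its derivative is negative at $0$ and positive at $1$, so it has a unique minimizer $t_d\in(0,1)$. Hence $L^\theta$ is minimal exactly when $t=t_d$ and $\Phi=0$. The same holds for $L^\infty$, with $t_d$ the root of $f_0(t)=dt$ in $(0,1)$. Continuity is clear for $L^\infty$ and follows from Lemma 2.3 for $L^\theta$. Theorem 2.2 gives $t_d\to0$.

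For the last assertion, fix a point of $\Omega$. For each $n$, connectedness provides a closed polygon through that point whose edges are shorter than $1/n$ and whose vertices form a $1/n$-dense subset of $\Omega$. Let $\gamma$ traverse this polygon on $[1/(n+1),1/n]$. ∎

*Remark 3.1.* Up to a rigid motion, Theorem 3.2 gives every possible pair of a solution set and a cluster set of a single-valued path. Indeed, suppose that $S_{re}$ is a singleton for large $r$. The path is then bounded and continuous, so its cluster set is compact and connected. Also $S$ lies in a hyperplane. Otherwise $f$ would attain its unconstrained minimum on $S$, and $S_{re}$ would contain $S$.

The converse direction uses the familiar constancy argument for analytic convex data; compare [3, 8].

**Proposition 3.3.** *If $f$ and the $g_j$ belong to a quasi-analytic class, then $S_d\to S$ in the Hausdorff metric as $d\to+\infty$, for $L^\infty$ and for every $L^\theta$.*

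*Proof.* Let $x^\circ$ lie in the relative interior of $S$, and let $E$ be the span of $S-S$. The function $f$ is constant on $S$. By convexity, so is each $g_j$ that is active at $x^\circ$. By quasi-analyticity these functions are constant on $x^\circ+E$. By convexity again, they are invariant under all translations in $E$ [16, Corollary 8.6.1].

Take $x_d\in S_d$, let $y_d$ be its projection onto $S$, and put $x_d'=x_d+x^\circ-y_d$. Theorem 2.2 gives $x_d'\to x^\circ$, so the remaining constraints are eventually negative at $x_d'$. Then $(f,g^+)(x_d')\le(f,g^+)(x_d)$, and hence $x_d'\in S_d$. Thus $\operatorname{dist}(\cdot,S_d)\to0$ on a dense subset of the compact set $S$, and therefore uniformly on $S$. Theorem 2.2 supplies the other half of the Hausdorff distance. ∎

Theorem 3.2 and Proposition 3.3 combine as follows.

**Theorem 3.4.** *Fix $p\ge2$ and one of the Lagrangians $L^\theta$, $L^\infty$. The following statements are equivalent.*

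(i) *$C\{N\}$ is quasi-analytic.*

(ii) *$S_d\to S$ in the Hausdorff metric for every problem satisfying* (H) *with data in $C\{N\}$.*

(iii) *$S_{re}$ has a Hausdorff limit as $r\to\infty$ for every such problem.*

## 4. The path of multipliers

In this section we add Slater's condition: $g(\hat x)<0$ for some $\hat x$. We consider three classes of problems.

- $\mathcal C^1$ consists of all problems satisfying (H) and Slater's condition.
- $\mathcal C^{1,1}$ consists of those problems in $\mathcal C^1$ whose data have locally Lipschitz gradients.
- $\mathcal L$ consists of those problems in $\mathcal C^{1,1}$ in which the $g_j$ are affine and $f$ is affine near $S$.

The last class represents linear programming, with the objective modified away from $S$ to keep it positive. For this purpose, fix a smooth, convex, nondecreasing function $\chi\ge1/2$ with $\chi(t)=t$ for $t\ge1$.

For any $x^*\in S$, the set of Lagrange multipliers is the nonempty polytope
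$$\Lambda=\Big\{\nu\ge0:\ \nu^\top g(x^*)=0,\ \nabla f(x^*)+\sum_j\nu_j\nabla g_j(x^*)=0\Big\}.$$
It consists of those $\nu\ge0$ for which $f+\nu^\top g\ge M_P$ on $R^p$.

Fix a generator $\theta$, and let $U=(\theta')^{-1}$, which is a gauge. For $x_r\in S_{re}$, stationarity gives
$$\nabla f(x_r)+\sum_j\mu_j(r)\nabla g_j(x_r)=0,\qquad \mu_j(r)=\frac{r\,\theta'(rg_j^+(x_r))}{\theta'(f(x_r))}.\tag{1}$$
For $L^k$ these are the multiplier estimates of [18, (36)–(37)], normalized so that $f$ has coefficient one. With $\epsilon(r)=\theta'(f(x_r))/r$, we have
$$r\,g_j^+(x_r)=U(\epsilon(r)\mu_j(r)),\qquad r\,\epsilon(r)\to\theta'(M_P)>0.\tag{2}$$
By Lemma 2.3, $\mu(r)$ and $\epsilon(r)$ are continuous and do not depend on the choice of $x_r$.

**Lemma 4.1.** *For a problem in $\mathcal C^1$, the path $\mu(r)$ is bounded and its cluster points as $r\to\infty$ belong to $\Lambda$. Suppose that $r_n\to\infty$ and $\mu^n=\mu(r_n)\to\bar\mu$, and put $\epsilon_n=\epsilon(r_n)$. Then, for large $n$,*
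$$\sum_j(\bar\mu_j-\nu_j)\,U(\epsilon_n\mu_j^n)\le\Delta_n\qquad\forall\nu\in\Lambda,\tag{3}$$
*where, for some $B>0$,*
$$\Delta_n=\begin{cases}o(U(B\epsilon_n))&\text{in }\mathcal C^1,\\ O(\epsilon_nU(B\epsilon_n)^2)&\text{in }\mathcal C^{1,1},\\ 0&\text{in }\mathcal L.\end{cases}$$

*Proof.* Put $u=g^+(x_r)$, so that $u\to0$. By (1) and convexity,
$$f(x)+\mu(r)^\top g(x)\ge f(x_r)+\mu(r)^\top u\qquad\forall x.\tag{4}$$
Taking $x=\hat x$ shows that $\mu(r)$ is bounded. Since $f(x_r)\to M_P$, its cluster points belong to $\Lambda$.

Define
$$v(w)=\inf\{f(x):g(x)\le w\},\qquad m(w)=\min_{\nu\in\Lambda}\nu^\top w.$$
We first bound $v$ from above. Fix $x^*\in S$. Let $\omega(t)$ be the largest first order Taylor remainder of $f$ and the $g_j$ at $x^*$ on the ball of radius $t$. In the three classes, $\omega(t)$ is $o(t)$, $O(t^2)$, and zero for small $t$, respectively.

By linear programming duality, the system
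$$\nabla f(x^*)^\top\xi\le-m(w),\qquad\nabla g_j(x^*)^\top\xi\le w_j\quad(j\text{ active at }x^*)$$
is solvable. By Hoffman's bound [12], it has a solution with $\|\xi\|\le C\|w\|$. Put $\tau=C_1\omega(C\|w\|)$, with $C_1$ large. For small $w$, convexity and Slater's condition show that $(1-\tau)(x^*+\xi)+\tau\hat x$ satisfies $g\le w$. Evaluating $f$ at this point gives
$$v(w)\le M_P-m(w)+C_2\,\omega(C\|w\|).\tag{5}$$
On the other hand, $f(x_r)\ge M_P-m(u)$ by the description of $\Lambda$. So (4) gives
$$v(w)\ge M_P-m(u)+\mu(r)^\top(u-w).\tag{6}$$

Now take $r=r_n$, and put $G=\bar\mu^\top u-m(u)\ge0$. Let $w$ be the projection of $u$ onto the polyhedral cone
$$\{w:(\bar\mu-\nu)^\top w\le0\text{ for every vertex }\nu\text{ of }\Lambda\}.$$
Then $m(w)=\bar\mu^\top w$ and $\|w\|\le\|u\|$. Hoffman's bound gives $\|u-w\|\le C_3G$, with $C_3$ independent of $n$. Combining (5) and (6), we obtain
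$$G\le(\bar\mu-\mu^n)^\top(u-w)+C_2\,\omega(C\|u\|)\le C_3\|\bar\mu-\mu^n\|\,G+C_2\,\omega(C\|u\|).$$
Hence $G\le2C_2\,\omega(C\|u\|)$ for large $n$. Multiply by $r_n$ and use (2), with $B$ an upper bound for the $\mu_j^n$. ∎

**Proposition 4.2.** *The path $\mu(r)$ converges in each of the following cases.*

(i) *The gauge $U$ has type I and the problem is in $\mathcal C^1$. The limit minimizes $\sum_j\nu_j^{1+\rho}$ on $\Lambda$.*

(ii) *The gauge $U$ has type II and the problem is in $\mathcal C^{1,1}$. The limit minimizes $\sum_j\nu_j\log\nu_j$ on the set $\Lambda_1$ of minimizers of $\sum_j\nu_j$ on $\Lambda$.*

(iii) *The gauge $U$ has type III, and either the problem is in $\mathcal L$, or it is in $\mathcal C^{1,1}$ and*
$$\lim_{\epsilon\downarrow0}\frac{\epsilon\,U(\epsilon)^2}{U(t\epsilon)}=0\qquad\forall t>0.\tag{7}$$
*The limit is the point of $\Lambda$ whose decreasing rearrangement is lexicographically least.*

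*Proof.* We identify an arbitrary cluster point $\bar\mu$, using the notation of Lemma 4.1.

(i) Divide (3) by $U(\epsilon_n)$ and pass to the limit. This gives $\sum_j(\bar\mu_j-\nu_j)\bar\mu_j^\rho\le0$ for all $\nu\in\Lambda$, which is the optimality condition for the stated strictly convex problem.

(ii) The ratio $U(\epsilon_n\mu_j^n)/U(\epsilon_n)$ tends to $1$ if $\bar\mu_j>0$. If $\bar\mu_j=0$, its upper limit is at most $1$ and its coefficient in (3) is nonpositive. Hence $\sum_j(\bar\mu_j-\nu_j)\le0$, and $\bar\mu\in\Lambda_1$.

For $\nu\in\Lambda_1$ the coefficients in (3) sum to zero. Therefore
$$\sum_j(\bar\mu_j-\nu_j)\frac{U(\epsilon_n\mu_j^n)-U(\epsilon_n)}{a(\epsilon_n)}\le\frac{\Delta_n}{a(\epsilon_n)}\to0.$$
The terms with $\bar\mu_j>0$ have finite limits. A term with $\bar\mu_j=0<\nu_j$ would tend to $+\infty$, so there is none. We obtain
$$\sum_{j:\,\bar\mu_j>0}(\bar\mu_j-\nu_j)\log\bar\mu_j\le0.$$
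By strict convexity of $t\log t$, the point $\bar\mu$ is the stated minimizer.

(iii) Let $\nu$ be a lexicographically least point, and suppose that $\bar\mu\ne\nu$. Let $\beta$ be the largest value of $\nu_j$ among the indices with $\bar\mu_j\ne\nu_j$. Some index satisfies $\bar\mu_j>\nu_j=\beta$, since otherwise a small step from $\nu$ toward $\bar\mu$ would be a lexicographic improvement.

Every index $i$ with a negative coefficient in (3) has $\bar\mu_i<\beta<\bar\mu_j$. Hence $U(\epsilon_n\mu_i^n)=o(U(\epsilon_n\mu_j^n))$. The left side of (3) is therefore eventually at least a positive multiple of $U(\epsilon_n\bar\mu_j/2)$. This is impossible if $\Delta_n=0$. It is also impossible in $\mathcal C^{1,1}$ under (7). ∎

The limits in (ii) and (iii) are the selections known from best $\ell_k$ approximation at the two ends of the scale [15, 10]. We next show that convergence fails in every remaining case.

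**Proposition 4.3.** *If $U$ has none of the three types, then $\mu(r)$ diverges for a problem in $\mathcal L$ with two variables, three constraints, and a unique solution.*

*Proof.* Take $h$ and $Z$ from Proposition 2.5. Choose $z^0\in Z$ and $\delta>0$ with $z^0\pm\delta h\in Z$. Let $g$ be a linear isomorphism of $R^2$ onto $h^\perp\subset R^3$, and put $f=\chi(2-(z^0)^\top g)$. Then $S=\{0\}$. Slater's condition holds because $-e\in h^\perp$.

For large $r$, (1) gives $\mu(r)=z^0+\sigma(r)h$ with a scalar $\sigma(r)$. Let $z=z^0\pm\delta h$. Since $\mu(r)^\top g^+(x_r)=\mu(r)^\top g(x_r)$ and $z\ge0$,
$$(\mu(r)-z)^\top g^+(x_r)\le(\mu(r)-z)^\top g(x_r)=0.$$
By (2) and the monotonicity of $U$, it follows that $\sum_j(\mu_j(r)-z_j)U(\epsilon(r)z_j)\le0$. That is,
$$(\sigma(r)\mp\delta)\,D_{\epsilon(r)}(z^0\pm\delta h)\le0.$$
The function $\epsilon(r)$ is continuous and positive and tends to $0$, so it takes the values $\epsilon_n^+$ and $\epsilon_n^-$ for all large $n$. At the former, $\sigma(r)\le-\delta$. At the latter, $\sigma(r)\ge\delta$. ∎

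**Proposition 4.4.**

(i) *If $U$ has type II or III, then $\mu(r)$ diverges for a problem in $\mathcal C^1$.*

(ii) *If $U$ has type III and* (7) *fails, then $\mu(r)$ diverges for a problem in $\mathcal C^{1,1}$.*

*In both cases the problem has two variables, three constraints, and a unique solution.*

*Proof.* We first choose a number $\beta\ge2$ and positive sequences $\sigma_n\to0$ and $\kappa_n\to0$. In both cases we put
$$t_n=\frac{\sigma_nU(\sigma_n)}{2\beta\,\theta'(2)}.$$

In case (i), the function
$$\eta(\epsilon)=\frac{U(3\epsilon/4)-U(\epsilon/4)}{U(\epsilon)}$$
tends to $0$. Take $\beta=2$, any $\sigma_n\downarrow0$, and $\kappa_n=2\sup_{0<\epsilon\le\sigma_n}\eta(\epsilon)$.

In case (ii), there are $s\in(0,1)$ and $\sigma_n\downarrow0$ with $U(s\sigma_n)=O(\sigma_nU(\sigma_n)^2)$. Since $U$ has type III,
$$U(s\sigma_n/2)=o(\sigma_nU(\sigma_n)^2).\tag{8}$$
Take $\beta=4/s$ and $\kappa_n=t_n$.

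Pass to a subsequence with $t_{n+1}\le t_n/4$ and $\sum_n\kappa_n<\infty$. Let $b$ be a smooth function supported in $(1/2,3/2)$ with $b(1)=1$, and define
$$\zeta(t)=\sum_n\kappa_nt_n\,b(t/t_n).$$
Then $\zeta$ is $C^1$, $\zeta(t_n)=\kappa_nt_n$, $\zeta(2t_n)=0$, and $\zeta''$ is integrable. Let $H$ be the $C^1$ function that vanishes for $t\le0$ and satisfies $H''=|\zeta''|$ for $t>0$. Both $H$ and $H+\zeta$ are convex. In case (ii), $\zeta''$ is bounded, so both are $C^{1,1}$.

Consider the problem in $(t,y)$ with
$$f=\chi(2-\beta t-y),\qquad g_1=y+H(t)+\zeta(t),\qquad g_2=y+H(t),\qquad g_3=t.$$
Its feasible set is the nonpositive quadrant, $S=\{0\}$, $M_P=2$, and Slater's condition holds. For large $r$, (1) gives $\mu_1+\mu_2=1$, and it also gives $\mu_3\to\beta$. Thus the coordinate $t(r)$ of $x_r$ is eventually positive and continuous, and it tends to $0$. It therefore takes all small positive values.

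Suppose that $\mu(r)$ converges. When $t(r)=2t_n$, we have $g_1=g_2$ and hence $\mu_1=\mu_2$. The limit must be $(1/2,1/2,\beta)$.

Now choose $r=r_n\to\infty$ with $t(r_n)=t_n$, and write $\epsilon=\epsilon(r_n)$. By (2), for large $n$,
$$\epsilon\mu_3\,U(\epsilon\mu_3)=t_n\,\mu_3\,\theta'(f(x_r))\le\sigma_nU(\sigma_n).$$
So $\epsilon\mu_3\le\sigma_n$, and $\epsilon\le2\sigma_n/\beta$. All three constraints are positive at $x_r$, because their multipliers are. Hence (2) also gives
$$r\kappa_nt_n=U(\epsilon\mu_1)-U(\epsilon\mu_2),\qquad rt_n=U(\epsilon\mu_3).$$
In case (i), division yields $\kappa_n\le\eta(\epsilon)\le\kappa_n/2$, a contradiction. In case (ii), we have $1/r=O(\sigma_n)$ and $\epsilon\mu_1\le s\sigma_n/2$. Then (8) yields
$$t_n^2\le U(s\sigma_n/2)/r=o(\sigma_n^2U(\sigma_n)^2)=o(t_n^2),$$
again a contradiction. ∎

Propositions 4.2–4.4 give the classification.

**Theorem 4.5.** *Let $\theta$ be a generator, let $U=(\theta')^{-1}$, and let $\mu(r)$ be the multiplier estimates* (1).

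(i) *$\mu(r)$ converges for every problem in $\mathcal C^1$ if and only if $U$ has type I.*

(ii) *$\mu(r)$ converges for every problem in $\mathcal C^{1,1}$ if and only if $U$ has type I, has type II, or has type III and satisfies* (7).

(iii) *$\mu(r)$ converges for every problem in $\mathcal L$ if and only if $U$ has type I, II, or III.*

By the inversion, integration, and monotone density theorems of regular variation [4, sections 1.5 and 1.7], type I means that $\theta(t)/t^k$ is slowly varying at $0$, where $k=1+1/\rho$. Statement (i) therefore singles out the family $L^k$, $1<k<\infty$, up to slowly varying factors.

*Example 4.1.* The three conditions are distinct. In the table, the formulas apply near $0$, and "yes" means convergence on the whole class.

| $\theta'(t)$ | $U(\epsilon)$ | Type | $\mathcal L$ | $\mathcal C^{1,1}$ | $\mathcal C^1$ |
|---|---|---|---|---|---|
| $t^{k-1}$ | $\epsilon^{1/(k-1)}$ | I | yes | yes | yes |
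| $\exp(-1/t)$ | $1/\log(1/\epsilon)$ | II | yes | yes | no |
| $\exp(-\sqrt{\log(1/t)})$ | $\exp(-\log^2\epsilon)$ | III, with (7) | yes | yes | no |
| $1/\log(1/t)$ | $\exp(-1/\epsilon)$ | III, without (7) | yes | no | no |
| $t(2+\sin\log t)$ | between $\epsilon/3$ and $\epsilon$ | none | no | no | no |

The last generator is within constant factors of $t^2$, so bounds on growth alone do not decide convergence.

*Remark 4.1.* For $C^2$ or $C^\infty$ convex data, the exact condition lies between those of (ii) and (iii). We do not determine it.

## 5. Penalty paths of linear programs

The same three types govern the primal paths of [1]. Let $\vartheta$ be a closed convex function whose domain has interior $(-\infty,t_0)$, where $0\le t_0\le\infty$. Assume that $\vartheta'$ is a continuous, strictly increasing map of this interval onto $(0,\infty)$.

In this section $f$ and the $g_j$ are affine, Slater's condition holds, and $S$ is nonempty and compact. These assumptions make $g$ injective. For small $\epsilon>0$, the function
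$$f(x)+\epsilon\sum_j\vartheta(g_j(x)/\epsilon)\tag{9}$$
has a minimizer $x(\epsilon)$, and $\operatorname{dist}(x(\epsilon),S)\to0$; see [1, Theorem 2.2] or [17, Chapter 7]. The minimizer is unique by strict convexity. It is a stationary point because $\vartheta'\to\infty$ at $t_0$.

**Theorem 5.1.** *The path $x(\epsilon)$ converges as $\epsilon\downarrow0$ for every such linear program if and only if the gauge $U(\epsilon)=\vartheta'(-1/\epsilon)$ has type I, II, or III. Otherwise it diverges for a program with two variables and four constraints.*

*Proof.* Suppose that $U$ has one of the types. Let $x(\epsilon_n)\to\bar x$, and put $\bar s=-g(\bar x)$ and $w_j^n=\vartheta'(g_j(x(\epsilon_n))/\epsilon_n)$. Multiplying the stationarity equation by $x-\bar x$, for $x\in S$, gives
$$\sum_j(s_j-\bar s_j)\,w_j^n=0\qquad\forall s\in-g(S).\tag{10}$$
If $\bar s_j>0$, then $w_j^n=U(\epsilon_n/(\bar s_j+o(1)))$. If $\bar s_j=0$, then the coefficient of $w_j^n$ is nonnegative, and for each $T$ we eventually have $w_j^n\ge U(T\epsilon_n)$.

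For type I, let $s$ come from another cluster point, and divide (10) by $U(\epsilon_n)$. No index can have $\bar s_j=0<s_j$, and
$$\sum_{j:\,\bar s_j>0}(s_j-\bar s_j)\,\bar s_j^{-\rho}=0.$$
Exchange the two cluster points and add the two identities. Since $t^{-\rho}$ is strictly decreasing, $s=\bar s$.

For type II, division by $U(\epsilon_n)$ gives $\sum_j(s_j-\bar s_j)\le0$. Equality thus holds when $s$ comes from another cluster point. For such $s$, subtract $U(\epsilon_n)$ from each $w_j^n$ in (10) and divide by $a(\epsilon_n)$. The preceding argument now applies with $-\log t$ in place of $t^{-\rho}$.

For type III, choose $s\in-g(S)$ with lexicographically greatest increasing rearrangement. Suppose that $s\ne\bar s$. As in Proposition 4.2(iii), there is $j$ with $\bar s_j<s_j$ such that $s_j\le s_i<\bar s_i$ for every $i$ with a negative coefficient in (10). For these $i$ we have $w_i^n=o(w_j^n)$, which contradicts (10).

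Since $g$ is injective, the path converges in all three cases.

Now suppose that $U$ has none of the types. Take $h$ and $Z$ from Proposition 2.5, fix $z^0\in Z$, and consider
$$\min\ y\quad\text{s.t.}\quad-y\le0,\qquad-(1/z_j^0+\sigma h_j)\le0,\ j=1,2,3.$$
Slater's condition holds, and $S$ is a segment because $h$ has entries of both signs. Choose $\delta>0$ so that $z(\sigma)=((1/z_j^0+\sigma h_j)^{-1})_j$ belongs to $Z$ for $|\sigma|\le\delta$. The function (9) separates in $y$ and $\sigma$, and its derivative in $\sigma$ on this interval is $-D_\epsilon(z(\sigma))$. By convexity, the minimizer has $\sigma>\delta$ at $\epsilon_n^+$ and $\sigma<-\delta$ at $\epsilon_n^-$. ∎

*Example 5.1.* The logarithmic barrier has type I and the exponential penalty has type III. The real analytic barrier with $\vartheta'(t)=(2-\sin\log|t|)/|t|$, $t<0$, has none of the types. Its path (9) therefore diverges on a linear program in the plane.

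## Appendix. Proof of Proposition 2.5

The argument follows the pattern of the characterization theorems of regular variation [4]. For $0<z_1<z_2<z_3$, put
$$R_\epsilon(z_1,z_2,z_3)=\frac{U(\epsilon z_2)-U(\epsilon z_1)}{U(\epsilon z_3)-U(\epsilon z_1)}\in(0,1).$$
Suppose first that, for some $0<z_1<b<b'<z_3$ and some $\alpha$,
$$\limsup_{\epsilon\downarrow0}R_\epsilon(z_1,b,z_3)>\alpha>\liminf_{\epsilon\downarrow0}R_\epsilon(z_1,b',z_3).\tag{11}$$
Then $\alpha\in(0,1)$. There are sequences $\epsilon_n',\epsilon_n''\to0$ with
$$D_{\epsilon_n'}(z_1,b,z_3)>0>D_{\epsilon_n''}(z_1,b',z_3).$$
Put $\lambda=(b'/b)^{1/4}$. Let $Z$ be the open set of points whose coordinates are within a factor $\lambda$ of those of $(z_1,\sqrt{bb'},z_3)$. Since $U$ is increasing, $\epsilon_n^+=\epsilon_n'/\lambda$ and $\epsilon_n^-=\lambda\epsilon_n''$ have the required property.

It remains to show that $U$ has one of the three types if (11) never occurs. Put $W(\tau)=U(\exp\tau)$, and define measures by
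$$m_\tau([x,y])=W(\tau+y)-W(\tau+x).$$
They are defined on any given bounded interval when $\tau$ is sufficiently negative. All limits below are taken as $\tau\to-\infty$.

For $\ell>0$, the normalized restriction of $m_\tau$ to $[0,\ell]$ has distribution function $R_{\exp\tau}(1,\exp x,\exp\ell)$. Since (11) fails, the upper and lower limits of these functions agree outside a countable set. The normalized restrictions therefore converge weakly to a probability measure $P_\ell$ on $[0,\ell]$.

*Case 1.* $P_\ell((0,\ell))>0$ for some $\ell$. Choose a continuous $\varphi\ge0$ with compact support in $(0,\ell)$ and $P_\ell(\varphi)>0$, and put $A(\tau)=m_\tau(\varphi)$. For any continuous compactly supported $\phi$,
$$m_{\tau+s}(\phi)=m_\tau(\phi(\cdot-s)).\tag{12}$$
Hence, for small $|s|$, the ratio $A(\tau+s)/A(\tau)$ has a positive limit that is continuous in $s$. These limits are multiplicative in $s$. So they exist for all $s$ and equal $\exp(\rho s)$ for some real $\rho$. Since $A(\tau)\to0$, we have $\rho\ge0$.

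The ratio $m_\tau(\phi)/A(\tau)$ converges when $\phi$ is supported in $(0,\ell)$. By (12) and a partition of unity, it converges for every $\phi$. The limit is a nonzero measure, and (12) shows that its product with $\exp(-\rho x)$ is translation invariant. It is therefore $C\exp(\rho x)\,dx$ with $C>0$. Thus
$$\frac{U(t\epsilon)-U(\epsilon)}{C\,A(\log\epsilon)}\to\int_0^{\log t}\exp(\rho x)\,dx\qquad\forall t>0.$$
If $\rho=0$, then $U$ has type II. If $\rho>0$, then
$$\frac{U(t\epsilon)-U(t\epsilon/2)}{U(\epsilon)-U(\epsilon/2)}\to t^\rho.$$
Sum the numerators and the denominators over $\epsilon,\epsilon/2,\epsilon/4,\dots$. Both sums telescope, so $U(t\epsilon)/U(\epsilon)\to t^\rho$ and $U$ has type I.

*Case 2.* Every $P_\ell$ is concentrated on $\{0,\ell\}$. Fix $s>0$, and put $V(\tau)=W(\tau+s)-W(\tau)>0$. Taking $\ell=3s$ gives
$$\frac{V(\tau)}{V(\tau-s)+V(\tau+s)}\to0.\tag{13}$$
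In particular, $V(\tau-s)+V(\tau+s)\ge4V(\tau)$ for all $\tau\le\tau_0$, with a suitable $\tau_0$.

If $V(\tau)\ge V(\tau+s)$ for some $\tau\le\tau_0$, then induction gives $V(\tau-ns)\ge3^nV(\tau)$. This contradicts $V\to0$. Hence $V(\tau-s)<V(\tau)<V(\tau+s)$ for $\tau\le\tau_0$, and (13) yields $V(\tau)/V(\tau+s)\to0$. Summing over $\tau-s,\tau-2s,\dots$ gives $W(\tau)/W(\tau+s)\to0$. Since $s>0$ is arbitrary, $U$ has type III. ∎
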